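# Running Intersection Inequalities and the Chvátal Closure in Binary Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running intersection inequalities are known to be Chvátal-Gomory cuts for the standard linearization of the multilinear polytope. We ask whether the first round of such cuts yields anything else. For an arbitrary hypergraph, we prove that every Chvátal-Gomory cut that is tight at the all-ones point is implied by the standard linearization and by forest inequalities, a common extension of running intersection and spanning-tree inequalities. We deduce that, for β-acyclic hypergraphs, every facet of the multilinear polytope with Chvátal rank 1 is defined by a running intersection inequality. For interval hypergraphs we determine the entire Chvátal closure: it equals the running intersection relaxation and has a polynomial-size extended formulation. This description does not extend to all β-acyclic hypergraphs. When the size of the edges is unbounded, testing membership in their Chvátal closure is coNP-complete, and the closure can have superpolynomial extension complexity, although both the standard linearization and the integer hull admit formulations of polynomial size.

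**Keywords:** binary polynomial optimization • Chvátal closure • multilinear polytope • running intersection inequalities

## 1. Introduction

Let $G=(V,E)$ be a hypergraph whose edges have at least two nodes and cover $V$. Its *multilinear polytope* $\mathrm{MP}_G$, defined by Del Pia and Khajavirad (2017), is the convex hull of the vectors $z\in\{0,1\}^{V\cup E}$ with $z_e=\prod_{v\in e}z_v$ for all $e\in E$. It is full-dimensional, and linear optimization over it models the optimization of a polynomial in binary variables.

It will be convenient to work with the complemented variables $y:=\mathbf 1-z$. In these variables, the *standard linearization* $\mathrm{MP}^{\mathrm{LP}}_G$ reads

$$
\begin{aligned}
y_v&\ge 0 &&\forall v\in V, &&(\alpha_v)\\
y_e&\le 1 &&\forall e\in E, &&(\nu_e)\\
y_e&\le \textstyle\sum_{v\in e}y_v &&\forall e\in E, &&(\varepsilon_e)\\
y_v&\le y_e &&\forall e\in E,\ v\in e. &&(\delta_{v,e})
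\end{aligned}
$$

We study its Chvátal closure, that is, the set of points that satisfy all its Chvátal-Gomory (CG) cuts.

When $G$ is a graph, the closure is obtained by adding the odd-cycle inequalities (Boros et al. 1992, Bonami et al. 2018), so one can optimize over it in polynomial time. For hypergraphs, the known results show that particular inequalities are CG cuts. Del Pia and Di Gregorio (2021) proved this for the running intersection inequalities of Del Pia and Khajavirad (2021). They also showed that odd β-cycle inequalities can have Chvátal rank 2; see also Del Pia and Walter (2024). Recently, Dettori and Di Gregorio (2026) introduced spanning-tree inequalities and proved that they are CG cuts too. To our knowledge, beyond graphs the closure has been described only in cases where it coincides with $\mathrm{MP}_G$, such as kite-free β-acyclic hypergraphs.

In the work of Del Pia and Di Gregorio (2021), running intersection inequalities are the cuts associated with β-acyclic structure, and further cuts are sought in β-cycles. This suggests a converse question. *If there are no β-cycles, do running intersection inequalities account for everything that one round of CG cuts can prove?* We show that the answer is yes for the facets of $\mathrm{MP}_G$, yes for the whole closure of an interval hypergraph, and no for the closure of a general β-acyclic hypergraph.

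In Section 2, we consider arbitrary hypergraphs. We characterize the relaxation given by the CG cuts that are tight at $z=\mathbf 1$ by means of forest inequalities. As a result, we obtain an exact description of the closure inside the box $[1/2,1]^{V\cup E}$ of the $z$-space.

In Section 3, we specialize to β-acyclic hypergraphs. We show that a facet of $\mathrm{MP}_G$ has Chvátal rank at most 1 precisely when it comes from the standard linearization or from a running intersection inequality.

In Section 4, we turn to interval hypergraphs, which represent polynomials whose monomials are products of consecutive variables. Here the running intersection relaxation satisfies all CG cuts. The closure is in general larger than $\mathrm{MP}_G$, and we give an extended formulation for it of size $O(|V|^3)$.

In Section 5, we show that the closure of a β-acyclic hypergraph can be much more complicated than its integer hull. For these hypergraphs, one can optimize over $\mathrm{MP}_G$ in strongly polynomial time (Del Pia and Di Gregorio 2023), and $\mathrm{MP}_G$ has a polynomial-size extended formulation (Del Pia and Khajavirad 2024). In contrast, membership in the closure is coNP-complete, and the closure has in general no polynomial-size extended formulation. Section 6 contains the proofs of the claims stated along the way.

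Membership in the Chvátal closure was already known to be hard for general polyhedra (Eisenbrand 1999) and for polytopes in the unit cube (Cornuéjols et al. 2020). Our contribution in Section 5 is that hardness occurs for the usual relaxation of a tractable problem. The construction uses edges of unbounded size and points with large denominators. We therefore do not claim strong hardness, and we leave open the case of β-acyclic hypergraphs with edges of bounded size.

### 1.1. Definitions

We write $[m]:=\{1,\dots,m\}$ and $y_{\{v\}}:=y_v$. For a vector $x$ and a set $S$ of indices, $x(S):=\sum_{v\in S}x_v$. Thus $y(e)$ is a sum of node variables, whereas $y_e$ is an edge variable. For $S,Y\subseteq V$, let $h_S(Y)$ be $1$ if $S\cap Y\neq\emptyset$ and $0$ otherwise. The binary points of $\mathrm{MP}^{\mathrm{LP}}_G$ are the vectors $\chi^Y$, for $Y\subseteq V$, given by $\chi^Y_s=h_s(Y)$ for every edge or singleton $s$.

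A *CG cut* is an inequality $\Psi(y)\ge0$, where $\Psi$ is an affine function with integer coefficients and integer constant term, and $\Psi>-1$ on $\mathrm{MP}^{\mathrm{LP}}_G$. We call the cut *homogeneous* if $\Psi(0)=0$, that is, if it is tight at $z=\mathbf 1$. The *Chvátal closure* $\mathcal C_G$ is the set of points that satisfy all CG cuts. Finitely many cuts, each of polynomial encoding size, suffice to describe it (Schrijver 1986). An inequality has *Chvátal rank at most 1* if it is valid for $\mathcal C_G$, and $\mathrm{MP}^{\mathrm{LP}}_G$ has Chvátal rank at most 1 if $\mathcal C_G=\mathrm{MP}_G$.

A list of sets $S_1,\dots,S_r$ is in *running intersection order* if, for each $i\ge2$, the set $N_i:=S_i\cap(S_1\cup\dots\cup S_{i-1})$ lies in a single $S_j$ with $j<i$. We set $N_1:=\emptyset$. Let $f\in E$, and let $e_1,\dots,e_r$ be other edges that meet $f$, with $e_1\cap f,\dots,e_r\cap f$ in running intersection order. Pick $u_i\in N_i$ whenever $N_i\ne\emptyset$. The corresponding *running intersection inequality* is

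$$
y_f\le y\Big(f\setminus\bigcup_{i\in[r]}e_i\Big)+\sum_{i\in[r]}y_{e_i}-\sum_{i:\,N_i\neq\emptyset}y_{u_i}. \tag{1}
$$

Adding all these inequalities to $\mathrm{MP}^{\mathrm{LP}}_G$ gives the *running intersection relaxation* $\mathrm{MP}^{\mathrm{RI}}_G$. By theorem 1 in Del Pia and Di Gregorio (2021), $\mathcal C_G\subseteq\mathrm{MP}^{\mathrm{RI}}_G$.

A *β-cycle* is a cyclic sequence $v_1,e_1,\dots,v_m,e_m$ of $m\ge3$ distinct nodes and distinct edges in which each node belongs to the two edges next to it and to no other edge of the sequence. A hypergraph without β-cycles is *β-acyclic*. We use two standard facts.

- **(A)** A list of sets that contains no β-cycle can be put in running intersection order. It also has a *join tree*, that is, a tree on the list in which the sets containing any given node form a subtree (Beeri et al. 1983, Fagin 1983). Repeating sets, adding singletons, and intersecting all sets with a fixed set create no β-cycle.
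- **(B)** A node is a *nest point* if the edges containing it form a chain under inclusion. A hypergraph is β-acyclic if and only if its nodes can be removed one at a time, from $V$ and from all edges, so that each is a nest point when it is removed (Duris 2012).

Finally, $G$ is an *interval hypergraph* if $V$ can be identified with $[n]$ so that each edge has the form $[a,d]:=\{a,a+1,\dots,d\}$. By (B), interval hypergraphs are β-acyclic.

## 2. Forest Inequalities and Homogeneous CG Cuts

In this section, $G$ is an arbitrary hypergraph.

**Definition 1.** A *labeled forest* $\mathcal F$ consists of a list $s_1,\dots,s_m$ of edges and singletons, called *members*, and a forest on $[m]$ in which each link $ij$ has a *label* $u_{ij}\in s_i\cap s_j$. Members may be repeated, and $m=0$ is allowed. The *cost* of $\mathcal F$ at $y$ is
$$
\operatorname{cost}(\mathcal F):=\sum_{i\in[m]}y_{s_i}-\sum_{\text{links }ij}y_{u_{ij}}.
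$$
We say that $\mathcal F$ *covers* $S$ if $S\subseteq s_1\cup\dots\cup s_m$. A *forest inequality* is an inequality $y_f\le\operatorname{cost}(\mathcal F)$, where $f\in E$ and $\mathcal F$ covers $f$. We denote by $\mathrm{MP}^{\mathrm F}_G$ the set of points of $\mathrm{MP}^{\mathrm{LP}}_G$ that satisfy all forest inequalities.

Inequality (1) is a forest inequality: link each $e_i$ with $N_i\ne\emptyset$ to an earlier edge containing $u_i$, and add the uncovered nodes of $f$ as singletons. The spanning-tree inequalities of Dettori and Di Gregorio (2026) correspond to one tree of edges together with isolated singletons. Definition 1 merely combines these two families, and the underlying estimate is the bound of Hunter (1976) on the probability of a union. The new content of the next theorem is that no further homogeneous cut is needed.

**Theorem 1.** *For every hypergraph $G$, the set $\mathrm{MP}^{\mathrm F}_G$ consists of the points of $\mathrm{MP}^{\mathrm{LP}}_G$ that satisfy all homogeneous CG cuts. Moreover, a point $y\le\frac12\mathbf 1$ belongs to $\mathcal C_G$ if and only if it belongs to $\mathrm{MP}^{\mathrm F}_G$.*

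**Example 1.** Theorem 1 does not extend to cuts with $\Psi(0)=1$. Let $G$ be a triangle. The triangle inequality
$$
1+y_1+y_2+y_3-y_{12}-y_{13}-y_{23}\ge0
$$
is a CG cut. It is violated by $\frac12(\chi^{\{1\}}+\chi^{\{2\}}+\chi^{\{3\}})$, a point of $\mathrm{MP}^{\mathrm{LP}}_G$ that satisfies every homogeneous valid inequality. ◇

To prove Theorem 1, we first extend each point of $\mathrm{MP}^{\mathrm F}_G$ to all subsets of $V$.

**Lemma 1.** *Let $y\in\mathrm{MP}^{\mathrm F}_G$. There is a nondecreasing function $\tau:2^V\to[0,1]$ with $\tau(\emptyset)=0$ and $\tau(s)=y_s$ for every edge or singleton $s$, such that for all $S,T\subseteq V$,*
$$
\tau(S\cup T)\le\tau(S)+\tau(T), \tag{2}
$$
$$
\tau(S\cup T)\le\tau(S)+\tau(T)-y_u\qquad\forall u\in S\cap T. \tag{3}
$$

**Proof.** Choose any root in each component of a labeled forest $\mathcal F$. If $u_i$ is the label of the link from a nonroot $i$ to its parent, then
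$$
\operatorname{cost}(\mathcal F)=\sum_{i\text{ root}}y_{s_i}+\sum_{i\text{ nonroot}}(y_{s_i}-y_{u_i}). \tag{4}
$$
All terms of (4) are nonnegative on $\mathrm{MP}^{\mathrm{LP}}_G$. Because the roots are arbitrary, the cost is at least $y_s$ for each member $s$, and hence at least $y_v$ for each covered node $v$.

Let $\tau(S)$ be the smaller of $1$ and the infimum cost of a labeled forest covering $S$. Then $\tau$ is nondecreasing, $\tau(\emptyset)=0$, and $\tau(\{v\})=y_v$. The forest inequalities give $\tau(e)=y_e$.

If $\tau(S)=1$ or $\tau(T)=1$, then (2) and (3) follow from monotonicity. Otherwise, take the disjoint union of a forest covering $S$ and a forest covering $T$. This gives (2). Adding one link with label $u$ between the two forests gives (3). □

Next, we describe the multipliers of a CG cut. Repeating each edge according to the absolute value of its coefficient, we write
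$$
\Psi(y)=b+\sum_{v\in V}c_vy_v+\sum_{j\in[m]}y_{e_j}-\sum_{i\in[k]}y_{f_i}, \tag{5}
$$
where no edge occurs both among the $e_j$ and among the $f_i$.

**Lemma 2.** *If (5) defines a CG cut, then there are $\nu\in[0,1]^k$, $\mu\in\mathbb R^V_{\ge0}$, and probability vectors $\delta^j\in\mathbb R^V$ supported on $e_j$, for $j\in[m]$, such that $\sum_i\nu_i+\mu(V)<b+1$ and*
$$
c_v+\mu_v+\sum_{j\in[m]}\delta^j_v\ge\sum_{i:\,v\in f_i}(1-\nu_i)\qquad\forall v\in V. \tag{6}
$$

**Proof.** For $x\in[0,1]^V$, consider
$$
L(x;\delta,\nu):=b+cx+\sum_j\delta^jx-\sum_i\big(\nu_i+(1-\nu_i)\,x(f_i)\big).
$$
Its maximum over $\delta$ and $\nu$ is $\Psi(y)$, where $y_v=x_v$, $y_{e_j}=\max_{v\in e_j}x_v$, and $y_e=\min\{1,x(e)\}$ for all other edges. This point lies in $\mathrm{MP}^{\mathrm{LP}}_G$, so the maximum exceeds $-1$. By the minimax theorem, some $\delta,\nu$ satisfy $\min_xL(x;\delta,\nu)>-1$.

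Let $\mu_v\ge0$ be the negative part of the coefficient of $x_v$ in $L$. Then (6) holds, and the minimum over $x$ equals $b-\sum_i\nu_i-\mu(V)$. □

The following proposition is the main step. It is stated for arbitrary sets, so that we can restrict to a tight set and contract it, as is customary for submodular functions (Edmonds 1970).

**Proposition 1.** *Let $y$ and $\tau$ be as in Lemma 1. Let $U\subseteq V$ and $q\in\mathbb Z^U$, let $e_1,\dots,e_m,f_1,\dots,f_k$ be subsets of $U$, and set $Q(Y):=q(Y)+\sum_jh_{e_j}(Y)$. Assume that some $\nu\in\mathbb R^k_{\ge0}$ with $\sum_i\nu_i<1$ satisfies*
$$
Q(Y)+\sum_{i\in[k]}\nu_i\,|Y\cap f_i|\ge0\qquad\forall Y\subseteq U. \tag{7}
$$
*Then*
$$
\sum_{v\in U}q_vy_v+\sum_{j\in[m]}\tau(e_j)+\sum_{i\in[k]}\big(y(f_i)-\tau(f_i)\big)\ge0. \tag{8}
$$

**Proof.** We use induction on $|U|$, the case $U=\emptyset$ being trivial. The vectors $\nu\ge0$ satisfying (7) form a pointed polyhedron. By minimizing $\sum_i\nu_i$, we may assume that $\nu$ is one of its vertices.

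Suppose first that (7) is tight for some $W$ with $\emptyset\ne W\ne U$. We form two smaller instances.

- The first has ground set $W$ and the sets $e_j\cap W$ and $f_i\cap W$. It satisfies (7) with the same $\nu$.
- The second has ground set $U\setminus W$, those sets $e_j$ that are disjoint from $W$, and the sets $f_i\setminus W$. Its set function is $Y\mapsto Q(Y\cup W)-Q(W)$. Subtracting the equation for $W$ from the inequality for $Y\cup W$ shows that it also satisfies (7) with the same $\nu$.

By induction, (8) holds for both instances. We add the two inequalities and use $\tau(e_j\cap W)\le\tau(e_j)$ for the sets $e_j$ that meet $W$, together with $\tau(f_i)\le\tau(f_i\cap W)+\tau(f_i\setminus W)$. This yields (8).

Suppose now that there is no such $W$. The only nontrivial constraint in (7) that can be tight is then the one for $Y=U$. Because $\nu$ is a vertex, at most one $\nu_i$ is positive. Let $f$ be the corresponding set $f_i$, or let $f:=\emptyset$ if $\nu=0$. By (2), the other terms of the last sum in (8) are nonnegative, and we discard them.

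Let $r\in\mathbb Z^U$ be the sum of $q$ and the incidence vector of $f$. By (7),
$$
R(Y):=r(Y)+\sum_jh_{e_j}(Y)\ge\Big(1-\sum_i\nu_i\Big)|Y\cap f|\qquad\forall Y\subseteq U.
$$
Hence (8) follows from the next claim, which is proved in Section 6.1.

**Claim 1.** *If $R(Y)\ge0$ for all $Y\subseteq U$, with strict inequality whenever $Y$ meets $f$, then $\sum_{v\in U}r_vy_v+\sum_j\tau(e_j)\ge\tau(f)$.* □

**Proof of Theorem 1.** We first check that forest inequalities, which are homogeneous, are CG cuts. Suppose that some $y\in\mathrm{MP}^{\mathrm{LP}}_G$ has $\operatorname{cost}(\mathcal F)-y_f\le-1$. Then $y_f=1$ and every term of (4) vanishes. Moving away from the roots, we find that $y_s=0$ for every member $s$. Thus $y_v=0$ for all $v\in f$, contradicting $(\varepsilon_f)$.

Conversely, let $y\in\mathrm{MP}^{\mathrm F}_G$, and let (5) be a CG cut with $b=0$. Take $\nu,\mu,\delta$ from Lemma 2, and set $q_v:=c_v-|\{i:v\in f_i\}|$. Summing (6) over $v\in Y$ and using $\delta^j(Y)\le h_{e_j}(Y)$, we get
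$$
q(Y)+\sum_jh_{e_j}(Y)+\sum_i\nu_i|Y\cap f_i|+\mu(Y)\ge0\qquad\forall Y\subseteq V.
$$
Therefore Proposition 1 applies once we append to $f_1,\dots,f_k$ all singletons $\{v\}$, with multipliers $\mu_v$. The singletons contribute zero to (8), which then reads $\Psi(y)\ge0$.

For the last assertion, we already know that $\mathcal C_G\subseteq\mathrm{MP}^{\mathrm F}_G$. Let $y\in\mathrm{MP}^{\mathrm F}_G$ with $y\le\frac12\mathbf 1$. Then $2y\in\mathrm{MP}^{\mathrm{LP}}_G$. A CG cut that is not homogeneous has $\Psi(0)\ge1$, so $\Psi(y)=\frac12(\Psi(0)+\Psi(2y))>0$. □

## 3. Facets of Chvátal Rank 1 for β-Acyclic Hypergraphs

We now obtain a converse, at the level of facets, to the theorem that running intersection inequalities are CG cuts.

**Theorem 2.** *Let $G$ be β-acyclic. A facet-defining inequality of $\mathrm{MP}_G$ has Chvátal rank at most 1 if and only if it is a positive multiple of an inequality of the standard linearization or of a running intersection inequality. In particular, $\mathrm{MP}^{\mathrm{LP}}_G$ has Chvátal rank at most 1 if and only if $\mathrm{MP}^{\mathrm{RI}}_G=\mathrm{MP}_G$.*

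**Proof.** We combine Theorem 1 with two consequences of β-acyclicity, both proved in Section 6.2. The second one goes back to Del Pia and Khajavirad (2024), and we include a direct proof for completeness.

**Claim 2.** *If $G$ is β-acyclic, then $\mathrm{MP}^{\mathrm F}_G=\mathrm{MP}^{\mathrm{RI}}_G$.*

**Claim 3.** *If $G$ is β-acyclic, then every facet of $\mathrm{MP}_G$ contains the point $y=0$ or is defined by an inequality $(\nu_e)$.*

The "if" direction holds because $\mathcal C_G\subseteq\mathrm{MP}^{\mathrm{RI}}_G$. For the converse, take a facet-defining inequality of $\mathrm{MP}_G$ that is valid for $\mathcal C_G$ and is not a multiple of any $(\nu_e)$. Because $\mathrm{MP}_G\subseteq\mathcal C_G$ is full-dimensional, the inequality defines a facet of $\mathcal C_G$. Hence it is a positive multiple of a CG cut, and this cut is homogeneous by Claim 3.

By Theorem 1 and Claim 2, the inequality is valid for $\mathrm{MP}^{\mathrm{RI}}_G$. It then defines a facet of $\mathrm{MP}^{\mathrm{RI}}_G$ as well, so it appears, up to scaling, in the system that defines this polytope. □

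## 4. The Chvátal Closure of Interval Hypergraphs

Theorem 2 does not determine $\mathcal C_G$, because a cut can be needed for the closure without defining a facet of $\mathrm{MP}_G$. For interval hypergraphs we can handle all cuts.

Let $V=[n]$. We introduce a variable $\tau[a,d]$ for each $1\le a\le d\le n$ and consider the system

$$
\begin{aligned}
&\tau[a,a]=y_a\ge0 &&\forall a\in[n],\\
&\tau[a,d]=y_{[a,d]} &&\forall [a,d]\in E,\\
&\max\{\tau[a,d-1],\ \tau[a+1,d]\}\le\tau[a,d]\le1 &&\forall a<d,\\
&\tau[a,a+1]\le y_a+y_{a+1} &&\forall a<n,\\
&\tau[a,d]\le\tau[a,u]+\tau[u,d]-y_u &&\forall a<u<d.
\end{aligned} \tag{9}
$$

**Theorem 3.** *If $G$ is an interval hypergraph, then $\mathcal C_G=\mathrm{MP}^{\mathrm{RI}}_G$, and (9) is an extended formulation of this polytope. In particular, optimization and separation over $\mathcal C_G$ can be done in polynomial time.*

**Example 2.** The closure in Theorem 3 need not be integral. Let $n=4$ and $E=\{[2,3],[1,3],[2,4],[1,4]\}$. Give the value $1/3$ to the nodes, $2/3$ to the intervals with two or three nodes, and $1$ to $[1,4]$. This solves (9), but violates the valid inequality
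$$
y_{[1,4]}+y_{[2,3]}\le y_{[1,3]}+y_{[2,4]}. \qquad ◇
$$

**Proof of Theorem 3.** We have $\mathcal C_G\subseteq\mathrm{MP}^{\mathrm{RI}}_G$. By Claim 2 and Lemma 1, every point of $\mathrm{MP}^{\mathrm{RI}}_G$ extends to a solution of (9). It remains to show that a solution $(y,\tau)$ of (9) satisfies an arbitrary CG cut (5).

We say that two intervals *cross* if they can be written as $[a,d]$ and $[a',d']$ with $a<a'<d<d'$. Thus, intervals that are nested or share at most one node do not cross. The first claim below removes the crossings among the edges with positive coefficient. The second shows that, without crossings, $\tau$ can be replaced by a distribution over binary points. Their proofs are in Section 6.3.

**Claim 4.** *There are pairwise noncrossing nonempty intervals $e'_j\subseteq e_j$, for $j\in[m]$, such that*
$$
b+c(Y)+\sum_{j\in[m]}h_{e'_j}(Y)-\sum_{i\in[k]}h_{f_i}(Y)\ge0\qquad\forall Y\subseteq V. \tag{10}
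$$

**Claim 5.** *Let $\mathcal L$ be a family of pairwise noncrossing intervals. There is a random set $Y\subseteq V$ with $\Pr(Y\cap S\ne\emptyset)\ge\tau(S)$ for every interval $S$, where equality holds if $S\in\mathcal L$ or $|S|=1$.*

Apply Claim 5 to $\mathcal L=\{e'_1,\dots,e'_m\}$, and take the expectation of (10). We have
$$
\Pr(v\in Y)=y_v,\qquad \mathbb E\,h_{e'_j}(Y)=\tau(e'_j)\le y_{e_j},\qquad \mathbb E\,h_{f_i}(Y)\ge y_{f_i}.
$$
Therefore $\Psi(y)\ge0$. □

## 5. The Chvátal Closure of β-Acyclic Hypergraphs Is Hard

Recall that the *extension complexity* of a polytope is the least number of inequalities in a linear extended formulation of it.

**Theorem 4.** *Consider the β-acyclic hypergraphs in which each node belongs to at most five edges, with no bound on the size of the edges.*

*(i) Given such a hypergraph $G$ and a rational point $y$, deciding whether $y\in\mathcal C_G$ is coNP-complete.*

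*(ii) For an infinite family of such hypergraphs, $\mathcal C_G$ has extension complexity $2^{\Omega(|V|^{1/7})}$.*

By the equivalence of optimization and separation, (i) implies that optimizing over $\mathcal C_G$ is NP-hard on this class. Both parts rest on one construction, in which a section of $\mathcal C_G$ encodes a knapsack problem.

**Definition 2.** Let $N\ge2$. For $i\in[N]$, let $w_i=r_i/k_i$, where $r_i$ and $k_i$ are integers with $1\le r_i\le k_i$ and $k_i\ge3$. Let $J_1,\dots,J_N$ be disjoint index sets with $|J_i|=r_i$, and let $J$ be their union. The hypergraph $G(w)$ has the following distinct nodes:

- a node $t_i$ for each $i\in[N]$;
- for each $j\in J_i$, a node $d_j$ and a set $A_j$ of $k_i$ nodes.

Two nodes of $A_j$ are named $u_j$ and $v_j$, and the others are called *private*. The edges are
$$
\begin{aligned}
&A_j\quad\text{and}\quad D_j:=A_j\cup\{d_j\} &&\forall j\in J,\\
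&B_i:=\{t_i\}\cup\{d_j,u_j,v_j:j\in J_i\} &&\forall i\in[N],\\
&K:=\{u_j,v_j:j\in J\}\quad\text{and}\quad B_0:=K\cup\{t_1,\dots,t_N\}.
\end{aligned}
$$

Each node of $G(w)$ belongs to at most five edges. To see that $G(w)$ is β-acyclic, remove the private nodes, then the nodes $d_j$, and then the nodes $t_i$. Each is a nest point when it is removed, and the remaining edges form a laminar family. Hence (B) applies.

We work in the affine subspace $\Lambda$ defined by
$$
y_{D_j}=1,\qquad y_{t_i}=y_{B_0}=:\omega,\qquad y_{d_j}=y_{B_i}=:\beta_i,\qquad y_v=y_{A_j}=:\alpha_j,
$$
for all $i\in[N]$, $j\in J_i$, and private $v\in A_j$. Its free coordinates are $\omega,\beta_i,\alpha_j,y_{u_j},y_{v_j}$, and $y_K$. On $\Lambda$, the standard linearization reduces to the following conditions, for $i\in[N]$ and $j\in J_i$:

$$
\begin{gathered}
\omega\le\beta_i\le1,\qquad \alpha_j\le1,\qquad 0\le y_{u_j},y_{v_j}\le\min\{\alpha_j,\omega,y_K\},\\
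y_K\le\min\{1,y(K)\},\qquad \beta_i+y_{u_j}+y_{v_j}+(k_i-2)\alpha_j\ge1.
\end{gathered} \tag{11}
$$

We single out $M:=3|J|+1$ binary solutions of (11), which we call *base points*. All of them have $\omega=\beta_1=\dots=\beta_N=1$. In the first one, all other free coordinates are $0$. There is one more for each $j\in J$ and each nonempty $S\subseteq\{u_j,v_j\}$. It has $\alpha_j=y_K=1$ and $y_v=1$ for $v\in S$, and its remaining free coordinates are $0$.

The average $\bar y$ of the base points has $\alpha_j=3/M$, $y_{u_j}=y_{v_j}=2/M$, and $y_K=\sum_j\alpha_j$. For $\kappa\in[0,1]^N$ and $s\ge0$, let $y(\kappa,s)\in\Lambda$ be obtained from $\bar y$ by setting
$$
\omega:=1-s,\qquad \beta_i:=1-s+s\kappa_i.
$$
This point satisfies (11) for $s\le2/M$. We write $y^\kappa:=y(\kappa,1/M^2)$.

**Proposition 2.** *Let $\kappa\in[0,1]^N$. Then $y^\kappa\in\mathcal C_{G(w)}$ if and only if*
$$
\kappa(I)\ge\lceil w(I)\rceil-1\qquad\forall I\subseteq[N]. \tag{12}
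$$

**Proof.** Condition (12) fails precisely when there are $I\subseteq[N]$ and an integer $p$ with $\kappa(I)<p<w(I)$. Given such $I$ and $p$, define
$$
\Psi(y):=p(y_{B_0}-1)+\sum_{i\in I}\Big(y_{B_i}-y_{t_i}+\sum_{j\in J_i}(1-y_{D_j})\Big)+\sum_{j\in J}y_{A_j}-y_K.
$$
Then $\Psi(y^\kappa)=(\kappa(I)-p)/M^2<0$. We check that $\Psi\ge0$ is a CG cut.

Let $y$ be any point of the standard linearization. For $j\in J_i$, we have $y_{D_j}\le y_{B_i}+k_iy_{A_j}$ and $y_{t_i}\le y_{B_0}$. Hence
$$
1-y_{B_0}\le(1-y_{D_j})+(y_{B_i}-y_{t_i})+k_iy_{A_j},
$$
and the three terms on the right are nonnegative. Let $\rho:=p/w(I)\in(0,1)$. We multiply the last inequality by $\rho/k_i$ and sum over $i\in I$ and $j\in J_i$. Because $w_i\le1$, we obtain
$$
\Psi(y)\ge(1-\rho)\sum_{j\in J}y_{A_j}-y_K.
$$
Finally, $y_K\le2\sum_jy_{A_j}$ and $y_K\le1$ give $\Psi(y)\ge-(1+\rho)/2>-1$.

The converse requires control of all CG cuts. It is given by the next claim, which is proved in Section 6.4.

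**Claim 6.** *If $y^\kappa$ violates a CG cut $\Psi\ge0$, then $\kappa(I)<p<w(I)$ for some $I\subseteq[N]$ and some integer $p$. Moreover, $\Psi$ has a negative coefficient on $K$ and on at least one edge $D_j$.* □

**Example 3.** A forest inequality, written as $\Psi\ge0$, has at most one negative edge coefficient. By Claim 6, every $y^\kappa$ therefore lies in the running intersection relaxation. For $N=2$, $w=(2/3,2/3)$, and $\kappa=0$, condition (12) fails. We obtain a β-acyclic hypergraph on $18$ nodes with $\mathcal C_G\ne\mathrm{MP}^{\mathrm{RI}}_G$. ◇

**Proof of Theorem 4.** The size of $G(w)$ is polynomial in $N$ and in the values $k_i$, so we need hard instances with small denominators. We obtain them from distinct small primes, an idea also used by Wojtczak (2018) for rational knapsack problems.

Let $n\ge2$, and let $S_1,\dots,S_N$ be nonempty subsets of $[n]$ of size at most three, where $S_N=\{n\}$ and no other set contains $n$. For $I\subseteq[N]$, let $n_a(I)$ be the number of $i\in I$ with $a\in S_i$. We call $I$ an *exact cover* if $n_a(I)=1$ for all $a\in[n]$. Every exact cover contains $N$.

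Let $\Delta:=\max\{2,\max_an_a([N])\}$, and let $q_1,\dots,q_n$ be the first $n$ primes larger than $\Delta$. They are $O((n+\Delta)\log(n+\Delta))$. Let $L:=q_1\cdots q_n$, and let $\gamma_a$ be an inverse of $L/q_a$ modulo $q_a$. We define $w_i$ as the fractional part of $\sum_{a\in S_i}\gamma_a/q_a$. Then $w_i=r_i/k_i$, with $k_i=\prod_{a\in S_i}q_a\ge3$ and $1\le r_i<k_i$. Thus $G(w)$ can be built in polynomial time.

For every $I$, the integer $Lw(I)$ is congruent to $n_a(I)$ modulo $q_a$, and $0\le n_a(I)<q_a$. Hence
$$
\sigma(I):=L\big(w(I)-\lceil w(I)\rceil+1\big)\in\{1,\dots,L\}
$$
equals $1$ if and only if $I$ is an exact cover.

For $\xi\in\{0,1\}^N$ with $\xi_N=0$, define $\kappa^\xi\in[0,1]^N$ by $\kappa^\xi_i:=w_i+\xi_i/L$ for $i<N$, and $\kappa^\xi_N:=w_N-2/L$. The slack of (12) at $\kappa^\xi$, multiplied by $L$, is
$$
\sigma(I)+\xi(I)-2\,|I\cap\{N\}|. \tag{13}
$$
This number equals $\xi(I)-1$ if $I$ is an exact cover, and it is nonnegative otherwise.

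(i) Take $\xi=0$. By Proposition 2, the point $y^{\kappa^0}$ lies outside $\mathcal C_{G(w)}$ if and only if an exact cover exists. Letting $S_1,\dots,S_{N-1}$ be an instance of the NP-complete problem Exact Cover by 3-Sets (Garey and Johnson 1979), we obtain coNP-hardness. The problem is in coNP because a violated CG cut of polynomial size can be verified by linear programming.

(ii) Let $n=2\ell+1$, and let $S_1,\dots,S_{N-1}$ be the edges of the complete graph on $[2\ell]$. Exact covers now correspond to perfect matchings. For $U\subseteq[2\ell]$ of odd size, let $\xi^U$ indicate the edges with exactly one end in $U$. Every perfect matching contains such an edge. By (13), all points $\kappa^{\xi^U}$ therefore lie in the polytope
$$
X:=\{\kappa\in[0,1]^N:y^\kappa\in\mathcal C_{G(w)}\}.
$$

At these points, the inequalities (12) for exact covers $I$ have slacks $(\xi^U(I)-1)/L$. Up to the factor $1/L$, this is the slack matrix of odd cuts against perfect matchings. Rothvoss (2017) proved that its nonnegative rank is $2^{\Omega(\ell)}$. By the factorization theorem of Yannakakis (1991), any matrix of slacks of valid inequalities at points of $X$ has nonnegative rank at most one plus the extension complexity of $X$. Thus $X$ has extension complexity $2^{\Omega(\ell)}$.

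The map $\kappa\mapsto y^\kappa$ is affine, so an extended formulation of $\mathcal C_{G(w)}$ gives one of $X$ with $2N$ additional inequalities. Finally, $N=O(\ell^2)$ and $k_i=O(\ell^2\log^2\ell)$, so $G(w)$ has $O(\ell^6\log^4\ell)=O(\ell^7)$ nodes. □

## 6. Technical Proofs

### 6.1. Proof of Claim 1

We discard the empty sets $e_j$. Let each node $v$ with $r_v<0$ request $-r_v$ of the indices $j$ with $v\in e_j$. The assumption $R\ge0$ implies Hall's condition for these requests, so they can be met with distinct indices. Assigning the unused indices arbitrarily, we obtain nodes $u_j\in e_j$ such that
$$
a_v:=r_v+|\{j:u_j=v\}|\ge0\qquad\forall v\in U.
$$
Then
$$
\sum_{v\in U}r_vy_v+\sum_j\tau(e_j)=\sum_{v\in U}a_vy_v+\sum_j\big(\tau(e_j)-y_{u_j}\big), \tag{14}
$$
and every term on the right is nonnegative.

Start with $Z:=\{v:a_v\ge1\}$, for which $\tau(Z)\le\sum_va_vy_v$ by (2). While there is an index $j$ with $u_j\in Z$ and $e_j\not\subseteq Z$, replace $Z$ with $Z\cup e_j$. By (3), this increases $\tau(Z)$ by at most $\tau(e_j)-y_{u_j}$. No index is used twice, so at termination $\tau(Z)$ is at most the value in (14).

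Let $Y:=U\setminus Z$. Then $a(Y)=0$, and $e_j$ meets $Y$ if and only if $u_j\in Y$. It follows that
$$
R(Y)=r(Y)+|\{j:u_j\in Y\}|=a(Y)=0.
$$
By assumption, $Y$ does not meet $f$. Thus $f\subseteq Z$ and $\tau(f)\le\tau(Z)$. □

### 6.2. Claims in the Proof of Theorem 2

**6.2.1. Proof of Claim 2.** Running intersection inequalities are forest inequalities, so it suffices to prove one inclusion. Let $y\in\mathrm{MP}^{\mathrm{RI}}_G$, and let $\mathcal F$ cover $f\in E$. If $f$ is a member of $\mathcal F$, then $y_f\le\operatorname{cost}(\mathcal F)$ by (4). Assume that it is not. We construct an inequality (1) whose right-hand side is at most $\operatorname{cost}(\mathcal F)$.

By (A), the members of $\mathcal F$ together with $f$ have a join tree. Deleting $f$ from this tree splits the members into *groups*. The *leader* of a group is its member adjacent to $f$ in the join tree. By the definition of a join tree, the leaders cover $f$. Moreover, a node that occurs in two different groups belongs to $f$ and to both leaders.

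Let $e_1,\dots,e_r$ be the distinct edges that are leaders and meet $f$. By (A), we can number them so that $e_1\cap f,\dots,e_r\cap f$ are in running intersection order. Let $f_0:=f\setminus\bigcup_ie_i$. For each $v\in f_0$, the singleton $\{v\}$ is a leader. We consider (1), with $u_i$ a node of $N_i$ of largest value.

Fix $t\in[0,1)$, and call a node or a member *high* if its value in $y$ exceeds $t$. Call *initial* the high singletons $\{v\}$ with $v\in f_0$, and the high edges $e_i$ for which $N_i$ contains no high node. The right-hand side of (1) is the integral over $t$ of the number of initial sets.

The high members and the links with a high label form a forest $\mathcal F_t$. The number of its components is the number of its members minus the number of its links. Hence $\operatorname{cost}(\mathcal F)$ is the integral over $t$ of the number of components of $\mathcal F_t$. We represent each initial set by a leader, and it suffices to show that no two of them lie in the same component.

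Suppose that a path of $\mathcal F_t$ joins two distinct initial sets. The groups that it visits give a sequence of leaders in which consecutive leaders share a high node of $f$. For $v\in f_0$, the only leaders containing $v$ are copies of $\{v\}$. So both ends of the sequence are edges, and the singletons in it can be skipped. The two initial edges are therefore connected in the graph $H$ on $[r]$ in which $i$ and $i'$ are adjacent when $e_i\cap e_{i'}\cap f$ contains a high node.

Now insert the vertices of $H$ in the order $1,\dots,r$. If $N_i\subseteq e_j\cap f$ with $j<i$, then every earlier neighbor of $i$ is equal or adjacent to $j$. Thus inserting $i$ never merges two components. If $e_i$ is initial, then $i$ has no earlier neighbor and starts a new component. Distinct initial edges hence lie in distinct components of $H$, a contradiction. □

**6.2.2. Proof of Claim 3.** We show that $\mathrm{MP}_G$ consists of the points $y\le\mathbf 1$ in the cone generated by the vectors $\chi^Y$. This implies the claim, because $y_v\le1$ follows from $(\delta_{v,e})$ and $(\nu_e)$.

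For a nonnegative measure $\lambda$ on $2^V$, write $\hat\lambda(S):=\lambda\{Y:Y\cap S\ne\emptyset\}$. Assume that $\hat\lambda\le1$ on all edges and singletons. We must find a probability measure with the same values on these sets. We use induction on $|V|$, allowing isolated nodes. The case $V=\emptyset$ is trivial.

Let $v$ be a nest point, and let $p_1\subset\dots\subset p_k$ be the sets $e\setminus\{v\}$ for the edges $e$ containing $v$. Set $p_0:=\emptyset$. By induction, there is a probability measure $\lambda'$ on $2^{V\setminus\{v\}}$ with $\hat\lambda'(s\setminus\{v\})=\hat\lambda(s\setminus\{v\})$ for every edge or singleton $s$.

Define the *type* of $Y$ as the least $j$ such that $Y$ meets $p_j$, or $k+1$ if there is none. Let $m_j$ be the $\lambda$-mass of the sets of type $j$ that contain $v$. Each type $j\le k$ has the same mass under $\lambda$ and $\lambda'$, and this mass is at least $m_j$. For the last type,
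$$
m_{k+1}=\hat\lambda(p_k\cup\{v\})-\hat\lambda(p_k)\le1-\hat\lambda'(p_k),
$$
and the right-hand side is the $\lambda'$-mass of type $k+1$.

We can thus modify $\lambda'$ by adding $v$ to a portion of mass $m_j$ of each type $j$. For $j=0,\dots,k$, the resulting random set meets $p_j\cup\{v\}$ with probability
$$
\hat\lambda(p_j)+\sum_{l>j}m_l=\hat\lambda(p_j\cup\{v\}).
$$
The values on the edges and singletons that do not contain $v$ are unchanged. □

### 6.3. Claims in the Proof of Theorem 3

**6.3.1. Proof of Claim 4.** Take $\nu,\mu,\delta$ from Lemma 2, and let $e'_j\subseteq e_j$ be the smallest interval containing the support of $\delta^j$. Keeping $\nu$ and $\mu$ fixed, choose $\delta$ so that $\sum_j|e'_j|$ is minimum.

Suppose that $e'_j=[a,d]$ and $e'_l=[a',d']$ with $a<a'<d<d'$. Let $\epsilon:=\min\{\delta^j_d,\delta^l_{a'}\}>0$. In $\delta^j$, move mass $\epsilon$ from $d$ to $a'$. In $\delta^l$, move mass $\epsilon$ from $a'$ to $d$. The sum $\delta^j+\delta^l$ does not change, so (6) still holds. Neither interval grows, and at least one shrinks, which contradicts the choice of $\delta$. Hence the intervals $e'_j$ do not cross.

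Summing (6) over $v\in Y$ gives
$$
c(Y)+\sum_jh_{e'_j}(Y)\ge\sum_i(1-\nu_i)|Y\cap f_i|-\mu(Y)\ge\sum_ih_{f_i}(Y)-\sum_i\nu_i-\mu(V).
$$
Because $\sum_i\nu_i+\mu(V)<b+1$, the left-hand side of (10) exceeds $-1$. It is an integer, so it is nonnegative. □

**6.3.2. Proof of Claim 5.** We define a digraph on $[n]$. It has an arc $(i,i+1)$ of length $y_{i+1}$ for each $i<n$, and an arc $(i,j)$ of length $\tau[i,j]-y_i$ for each $[i,j]\in\mathcal L$ with $i<j$. The *weight* of a path from $s$ to $t$, possibly with $s=t$, is $y_s$ plus its length. Such a path *spans* every interval contained in $[s,t]$.

By (9), each arc $(i,j)$ has length at least $\tau[i,j]-y_i$. The last line of (9) and induction then show that a path from $s$ to $t$ has weight at least $\tau[s,t]$.

For an interval $S$, let $g(S)$ be the smaller of $1$ and the least weight of a path spanning $S$, and let $g(\emptyset):=0$. Then $g$ is nondecreasing and $g\ge\tau$. Equality holds on singletons and on $\mathcal L$, as the paths with at most one arc show. We next prove that
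$$
g[a,d]+g[a+1,d-1]\le g[a,d-1]+g[a+1,d]\qquad\forall a<d. \tag{15}
$$

For $d=a+1$, use the arc $(a,a+1)$. If a term on the right equals $1$, use monotonicity. In the remaining case, let $P_1$ and $P_2$ be paths of least weight spanning $[a,d-1]$ and $[a+1,d]$, respectively. If one of them spans $[a,d]$, then (15) holds because the other spans $[a+1,d-1]$. So assume that $P_1$ goes from some $s\le a$ to $d-1$, and that $P_2$ goes from $a+1$ to some $t\ge d$.

These two paths have a common vertex. Otherwise, $P_1$ has an arc $(i,j)$ with $i<a+1<j$. Because $j\le d-1<t$ and $j$ is not on $P_2$, the path $P_2$ has an arc $(i',j')$ with $a+1\le i'<j<j'$. Both arcs skip a vertex, so $[i,j]$ and $[i',j']$ are crossing members of $\mathcal L$, a contradiction. Exchanging the tails of $P_1$ and $P_2$ at a common vertex gives a path from $s$ to $t$ and a path from $a+1$ to $d-1$, with the same total weight. This proves (15).

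It remains to realize $g$ by a random set. Let $\zeta(a,d):=1-g[a,d]$ for $1\le a\le d+1\le n+1$, and let $\zeta(a,d):=0$ if $a=0$ or $d=n+1$. For $0\le i<j\le n+1$, set
$$
\varphi_{ij}:=\zeta(i+1,j-1)-\zeta(i,j-1)-\zeta(i+1,j)+\zeta(i,j).
$$
These numbers are nonnegative. This follows from (15) if $1\le i<j\le n$, and from monotonicity and $g\le1$ otherwise. By telescoping,
$$
\sum_{i<a}\sum_{j>d}\varphi_{ij}=\zeta(a,d)\qquad\text{for }1\le a\le d+1\le n+1. \tag{16}
$$

For $a=d+1$, equation (16) says that one unit of $\varphi$ leaves each set $\{0,\dots,d\}$. Thus $\varphi$ is a unit flow from $0$ to $n+1$ in an acyclic digraph, and it decomposes into a probability distribution over paths. Let $Y$ be the set of inner vertices of the random path. Then $Y$ misses $[a,d]$ if and only if the path has an arc $(i,j)$ with $i<a$ and $j>d$, and a path has at most one such arc. By (16), $Y$ meets $[a,d]$ with probability $g[a,d]$. □

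### 6.4. Proof of Claim 6

Let $\Psi\ge0$ be a CG cut with $\Psi(y^\kappa)<0$. At each base point, $\Psi$ takes a nonnegative integer value. If one of these values were positive, then $\Psi(\bar y)\ge1/M$. Because $y(\kappa,2/M)$ satisfies (11), we would get
$$
\Psi(y^\kappa)=\Big(1-\frac1{2M}\Big)\Psi(\bar y)+\frac1{2M}\Psi\big(y(\kappa,2/M)\big)>\Big(1-\frac1{2M}\Big)\frac1M-\frac1{2M}>0.
$$
Hence $\Psi$ vanishes at every base point.

On $\Lambda$, the function $\Psi$ is affine in the free coordinates, with integer coefficients. Let $-\theta$ be the coefficient of $y_K$. Comparing the first base point with the three base points of index $j$ shows that $y_{u_j}$ and $y_{v_j}$ have coefficient $0$, and that $\alpha_j$ has coefficient $\theta$. So there are integers $\pi_0,\dots,\pi_N$ such that, on $\Lambda$,
$$
\Psi=\pi_0(\omega-1)+\sum_{i\in[N]}\pi_i(\beta_i-\omega)+\theta\Big(\sum_{j\in J}\alpha_j-y_K\Big).
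$$

The inequality $\Psi(y^\kappa)<0$ now reads $\sum_{i\in[N]}\pi_i\kappa_i<\pi_0$. Define
$$
I:=\{i\in[N]:\pi_i\ge1\},\qquad p:=\pi_0-\sum_{i\in[N]\setminus I}\pi_i.
$$
We have $\pi_i\kappa_i\ge\kappa_i$ for $i\in I$, and $\pi_i\kappa_i\ge\pi_i$ for $i\notin I$. Therefore $\kappa(I)<p$, and in particular $p\ge1$.

From now on, we consider only points of $\Lambda$ with $\beta_i=\omega$ for $i\in I$ and $\beta_i=1$ for $i\notin I$. At such points,
$$
\Psi=-p(1-\omega)+\theta\Big(\sum_{j\in J}\alpha_j-y_K\Big). \tag{17}
$$
We apply $\Psi>-1$ to three solutions of (11).

1. Let $\omega=y_K=0$, and let $\alpha_j=1$ and $y_{u_j}=y_{v_j}=0$ for all $j$. Then $\theta|J|>p-1\ge0$, so $\theta\ge1$.

2. Let $\omega=y_K=1$. Let $\alpha_j=y_{u_j}=y_{v_j}$ equal $1/2$ for one index $j$ and $0$ for the others. Then $\theta/2<1$, so $\theta=1$.

3. Suppose, for a contradiction, that $w(I)\le p$. Because $k_i\ge3$ and $|J|\ge2$, we can choose $\alpha\in[0,1/4]^J$ such that
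$$
\alpha_j\ge\frac{3}{4k_i}\quad\forall i\in I,\ j\in J_i,\qquad\sum_{j\in J}\alpha_j=\max\Big\{\frac12,\ \frac34w(I)\Big\}.
$$
Together with $\omega=1/4$, $y_{u_j}=y_{v_j}=\alpha_j$, and $y_K=1$, this solves (11). Since $\sum_j\alpha_j\le3p/4$, equation (17) gives $\Psi\le-1$, a contradiction.

We conclude that $\kappa(I)<p<w(I)$ and that the coefficient of $y_K$ is $-1$.

Finally, consider the point of the above form in which $\omega$, $y_K$, and all $\alpha_j,y_{u_j},y_{v_j}$ are $0$. There $\Psi=-p<0$ by (17). Lowering $y_{D_j}$ from $1$ to $0$ for all $j\in J_i$ with $i\in I$ turns this point into $\chi^Y$, where $Y=\{d_j:j\in J_i,\ i\notin I\}$. Because $\Psi(\chi^Y)\ge0$, some edge $D_j$ has a negative coefficient. □
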